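# LIMITS TO THE ESTIMATION OF RIEMANNIAN BARYCENTRES ON SPHERES AND PLANAR SHAPE SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Le's iteration finds the Riemannian barycentre of a measure supported in a ball whose radius is at most Kendall's uniqueness radius $r_*$. We ask how large the radius $r$ can be for any polynomial-time procedure, when the measure has finite support and rational data and the dimension is unbounded. On spheres with $r>r_*$, and on complex projective spaces with $r\geqslant 2r_*$, it is PLS-hard to come within any fixed distance less than $\pi/2$ of even one local minimum of the energy. Both radii are sharp if the procedure may return a list of candidates. In particular, on complex projective spaces with fixed $r<2r_*$, a list approximating all the barycentres can be computed in polynomial time, with an exponent of the optimal order $\sec^2 r$.

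## 1. *Introduction*

A Riemannian barycentre of a probability measure $\mu$ on a Riemannian manifold $M$ is a local minimum point of the energy

$$F_\mu(x)=\frac12\int_M d(x,y)^2\,d\mu(y).$$

Barycentres were used by Karcher for smoothing maps [11] and by W. S. Kendall in the study of harmonic maps [13]. In statistics they serve as means of directions, which lie on spheres, and of planar shapes, which lie on complex projective spaces [12].

The theory is organised around one radius. If the sectional curvatures are at most $\kappa_1>0$, let $r_*=\frac12\min\{\operatorname{inj}(M),\pi/\sqrt{\kappa_1}\}$. A measure supported in an open ball of radius $r\leqslant r_*$ has exactly one barycentre in that ball [13], and Le [14] proved that a gradient iteration converges to it. Later work within this radius shows that the barycentre is the global minimum [1], analyses constant step sizes [2], and establishes a Polyak–Łojasiewicz inequality [5]. For larger supports there are annealing [3] and branch-and-bound [7] methods but, as far as we know, no running-time bound polynomial in the dimension. Mixon, Needham and Willey [16] have shown that finding a *global* minimum is NP-hard in the orbit space $\mathbb R^n/\pm$. Neither this nor the failure of uniqueness settles whether *some* barycentre can still be found efficiently when $r>r_*$.

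We study that question for finitely supported measures, with the dimension as part of the input. On spheres, Le's radius cannot be increased at all. For every $r>r_*$, a polynomial-time procedure that comes within a fixed distance $\delta<\pi/2$ of a barycentre would solve every problem in the local search class PLS of [10] in polynomial time. This remains true if the procedure may return a list of candidates, although any antipodal pair of candidates achieves $\delta=\pi/2$.

On planar shape spaces, the radius can be increased by any factor less than two. For fixed $r<2r_*$ we compute, in polynomial time, a list that approximates every barycentre, and hence also a point of nearly least energy. An unconditional example shows that the exponent in the running time has the right order. At $r=2r_*$ the same hardness as on spheres sets in.

In what follows, $M$ is either the unit sphere $S^n$ or the shape space $\mathbb{CP}^n$ of $n+2$ labelled points in the plane. Points are represented by unit vectors, and $\mathcal B(o,r)$ is an open ball. On $S^n$ we have $d(x,y)=\arccos(x\cdot y)$ and $r_*=\pi/2$. On $\mathbb{CP}^n$ we have $d(x,y)=\arccos|y^*x|$ and $r_*=\pi/4$, and the diameter is $\pi/2$. The measure $\mu$ has positive masses $m_1,\dots,m_N$ at atoms $y_1,\dots,y_N\in\mathcal B(o,r)$. In statements about computation, the masses are rational, and $o$ and the atoms are given by non-zero vectors with rational real and imaginary parts. We write $\ell$ for the binary length of this input. Procedures are deterministic.

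## 2. *A Hessian estimate*

We first record that barycentres avoid the cut loci of the atoms; compare [15].

**LEMMA 1.** *If $x$ is a barycentre of $\mu$, then $d(x,y_j)<\operatorname{diam}M$ for all $j$. In particular, $F_\mu$ is smooth near $x$.*

*Proof.* Write $D=\operatorname{diam}M$, and suppose that $d(x,y_1)=D$. Let $\gamma$ be a unit speed closed geodesic through $y_1$ with $\gamma(0)=x$. Then $d(\gamma(\pm\tau),y_1)=D-\tau$ for small $\tau>0$. Each other function $d(\cdot,y_j)^2$ is either smooth at $x$ or maximal there. Hence

$$F_\mu(\gamma(\tau))+F_\mu(\gamma(-\tau))-2F_\mu(x)\leqslant-2m_1D\tau+O(\tau^2),$$

and $x$ is not a local minimum. $\square$

For the rest of this section, $M=\mathbb{CP}^n$. Put $\psi(t)=\arccos^2\sqrt t$, so that $F_\mu(x)=\frac12\sum m_j\psi(t_j)$, where $t_j=|y_j^*x|^2$. For $t=\cos^2\rho\in(0,1]$, define

$$\alpha(t)=-\psi'(t)=\frac{\rho}{\sin\rho\cos\rho},\qquad \beta(t)=2t\psi''(t)-\alpha(t).$$

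The Taylor series of $\arcsin^2$ gives $\alpha(t)=\sum_{p\geqslant0}b_p(1-t)^p$, where $b_0=1$ and $b_{p+1}=b_p(2p+2)/(2p+3)$. Termwise differentiation then gives $\beta(t)=\sum_{p\geqslant0} b_p(1-t)^p/(2p+3)$. Thus

$$\psi''>0,\qquad 0<\beta\leqslant\alpha/3,\qquad t\alpha(t)\leqslant1\leqslant\sqrt t\,\alpha(t).\tag{1}$$

Note also that $\sqrt t\,\alpha(t)=\rho/\sin\rho$ is a decreasing function of $t$.

Suppose that all $t_j>0$, and choose representatives with $y_j^*x>0$. Write $\alpha_j=\alpha(t_j)$ and $\beta_j=\beta(t_j)$, and let

$$A=\sum_j m_j\alpha_j\,y_jy_j^*,\qquad \lambda=x^*Ax=\sum_jm_j\alpha_jt_j\in(0,1].$$

For a unit vector $v\perp x$, the derivatives of $t_j$ along the geodesic $x\cos\tau+v\sin\tau$ at $\tau=0$ are

$$\dot t_j=2\sqrt{t_j}\,\operatorname{Re}(y_j^*v),\qquad \ddot t_j=2\left(|y_j^*v|^2-t_j\right).$$

Consequently $dF_\mu(v)=-\operatorname{Re}(x^*Av)$, and

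$$\operatorname{Hess}F_\mu(v,v)=\lambda+\sum_jm_j\left\{\beta_j\left(\operatorname{Re}y_j^*v\right)^2-\alpha_j\left(\operatorname{Im}y_j^*v\right)^2\right\}.\tag{2}$$

The coefficient $\alpha_j$ is unbounded near the cut locus of $y_j$. The next lemma uses the complex structure to control these coefficients at a barycentre, independently of the dimension.

**LEMMA 2.** *At a barycentre $x$ of $\mu$, we have $Ax=\lambda x$, $\|A\|\leqslant3\lambda$ and $|y_j^*x|\geqslant m_j/3$ for all $j$. If $r<\pi/2$, then also*

$$1\leqslant\operatorname{tr}A\leqslant3\lambda\sec^2r.\tag{3}$$

*Proof.* Since $\operatorname{Re}(x^*Av)=0$ for every $v\perp x$, we have $Ax=\lambda x$. Adding (2) for $v$ and for $\mathrm iv$, and using (1), we obtain

$$0\leqslant2\lambda-\sum_jm_j(\alpha_j-\beta_j)|y_j^*v|^2\leqslant2\lambda-\tfrac23v^*Av.$$

The positive semi-definite matrix $A$ preserves $x^\perp$, so $\|A\|\leqslant3\lambda$. Next,

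$$m_j/\sqrt{t_j}\leqslant m_j\alpha_j\leqslant y_j^*Ay_j\leqslant3.$$

Finally, $\operatorname{tr}A=\sum m_j\alpha_j\geqslant1$. Since $|y_j^*o|\geqslant\cos r$ for all $j$, we also have $\cos^2r\operatorname{tr}A\leqslant o^*Ao\leqslant3\lambda$. $\square$

## 3. *Finding barycentres beyond Kendall's radius*

By (2) and (3), only boundedly many directions at a barycentre can be nearly flat. We shall search exhaustively in a subspace of bounded dimension and use convex minimisation for the rest, as Vavasis did for quadratic functions with few negative eigenvalues [20]. Here the relevant subspace depends on the unknown barycentre, so we first show that it can be replaced by the span of a few atoms.

The following column selection lemma is proved by the barrier method of Batson, Spielman and Srivastava [4]. The passage to the inverse Gram matrix, and closely related bounds, appear in [6].

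**LEMMA 3.** *Let $A=\sum_{j=1}^Na_ja_j^*$, and let $k$ be a positive integer. There is a subspace $V$, spanned by at most $k$ of the vectors $a_j$, such that $z^*Az\leqslant k^{-1}(\operatorname{tr}A)|z|^2$ for all $z\perp V$.*

*Proof.* We may assume that $k<N$. Take $\varepsilon>0$, let $G=(a_j^*a_l)_{j,l}+\varepsilon I$ and $K=G^{-1}$, and fix $T>\operatorname{tr}G$. Write $K_J$ for the principal submatrix with index set $J$. We claim that, for $0\leqslant p\leqslant k$, there is a set $J$ of size $N-p$ such that $K_J-(p/T)I$ is positive definite and its inverse has trace less than $T$.

This holds for $p=0$. If it holds for $p$, then the eigenvalues of $K_J-(p/T)I$ exceed $1/T$. Therefore

$$H=\left(K_J-\tfrac{p+1}{T}I\right)^{-1}$$

is positive definite. Let $h_j$ be its eigenvalues, and put $S=\sum h_j$ and $R=\sum h_j^2/S$. The hypothesis says that $\sum h_j/(1+h_j/T)<T$, so the Cauchy–Schwarz inequality gives

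$$S^2<T\sum_jh_j(1+h_j/T)=S(T+R).$$

If row and column $j$ are deleted from $H^{-1}$, the inverse of the remaining matrix has trace $S-(H^2)_{jj}/H_{jj}$. Since $\sum(H^2)_{jj}=R\sum H_{jj}$, this trace is at most $S-R<T$ for some $j$. The claim follows.

Take $p=k$, and let $V$ be the span of the $a_j$ with $j\notin J$. The matrix $(K_J)^{-1}$ is a Schur complement of $G$. Hence, for $\xi\in\mathbb C^J$,

$$\operatorname{dist}\Big(\sum_{j\in J}\xi_ja_j,\,V\Big)^2\leqslant\min_{\zeta_J=\xi}\zeta^*G\zeta=\xi^*(K_J)^{-1}\xi\leqslant\frac Tk|\xi|^2.$$

Taking adjoints gives $\sum_j|a_j^*z|^2\leqslant(T/k)|z|^2$ for $z\perp V$. There are only finitely many choices of $J$, so we may let $\varepsilon\to0$ and $T\to\operatorname{tr}A$. $\square$

Let $\mathcal D$ be the set of positive semi-definite Hermitian matrices of order $n+1$ and trace one. For a subspace $V$ with orthogonal projection $P_V$, and a unit vector $u\in V$, define

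$$\Phi_{V,u}(X)=\sum_jm_j\psi(y_j^*Xy_j)+6\operatorname{tr}\big((P_V-uu^*)X\big),\qquad X\in\mathcal D.$$

These functions are convex by (1). Each barycentre, whether or not it is a global minimum of the energy, gives the unique minimum point of one of them.

**LEMMA 4.** *Let $M=\mathbb{CP}^n$, $r<\pi/2$ and $k=\lceil12\sec^2r\rceil$. For each barycentre $x$ there are a subspace $V$ spanned by at most $k$ atoms, and a unit vector $u\in V$, such that*

$$\Phi_{V,u}(X)-\Phi_{V,u}(xx^*)\geqslant\tfrac16\cos^2r\,(1-x^*Xx),\qquad X\in\mathcal D.\tag{4}$$

*Proof.* By (3) and Lemma 3, we can choose $V$ so that $z^*Az\leqslant\lambda|z|^2/4$ for $z\perp V$. Since $x^*Ax=\lambda$, we have $P_Vx\neq0$. Put $u=P_Vx/|P_Vx|$. Then $Q=P_V-uu^*$ is the orthogonal projection onto $V\cap x^\perp$.

As $u\in\mathbb Cx+V^\perp$, every vector $v$ can be written as $v=ax+z+w$, with $z\perp V$ and $w=Qv$. The matrix $\lambda I-A$ annihilates $x$, and $z\perp w$. Using Lemma 2 and $\lambda\leqslant1$, we find that

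$$\begin{aligned}
v^*(\lambda I-A+6Q)v&\geqslant\lambda|z|^2+(\lambda+6)|w|^2-2z^*Az-2w^*Aw\\
&\geqslant\tfrac\lambda2|z+w|^2\\
&\geqslant\tfrac\lambda2\left(|v|^2-|x^*v|^2\right).
\end{aligned}$$

On the other hand, the convexity of $\psi$ and the relation $Qx=0$ give

$$\Phi_{V,u}(X)-\Phi_{V,u}(xx^*)\geqslant\operatorname{tr}\big((\lambda I-A+6Q)X\big).$$

The right-hand side is therefore at least $\frac\lambda2(1-x^*Xx)$, and $\lambda\geqslant\frac13\cos^2r$ by (3). $\square$

We use the following consequence of the ellipsoid method [8, Section 4.3]. A convex $L$-Lipschitz function that can be evaluated to any precision in polynomial time can be minimised to within $\eta$, over a Euclidean unit ball or over $\mathcal D$, in time polynomial in the input length and $\log(L/\eta)$. The functions $\psi$ and $\arccos^2$ have unbounded derivatives at their left end-points. We continue them linearly from distance $\eta^2$ of those points, and beyond their right end-points. This changes their values by $O(\eta)$ and gives $L=O(1/\eta)$.

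**THEOREM 1.** *Let $0<\delta\leqslant1$.*

(i) *On spheres with $r\leqslant r_*$, a point within $\delta$ of a barycentre can be found in time polynomial in $\ell$ and $\log(1/\delta)$.*

(ii) *On complex projective spaces with $r<2r_*$, one can compute a list of points such that every barycentre is within $\delta$ of some entry. The time required is at most $C_r(\ell/\delta)^{C\sec^2r}$, where $C$ is absolute and $C_r$ depends only on $r$. Within the same time, one can find a point of energy at most $\min F_\mu+2\delta$.*

Part (i) is a routine consequence of the known convexity of $\arccos^2$; we include it to fix the threshold on spheres. Part (ii) does not identify which entries are near barycentres.

*Proof.* (i) The function $\Phi(z)=\frac12\sum m_j\arccos^2(z\cdot y_j)$ is convex on the closed unit ball and strictly decreasing in the direction $o$. A minimum point $x$ therefore lies on the sphere, and is a barycentre. By Lemma 1, $\Phi$ is differentiable at $x$, with $\nabla\Phi(x)=-\lambda x$ for some $\lambda\geqslant0$.

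The derivative of $\frac12\arccos^2$ is at most $-1$. Hence $\lambda\geqslant-o\cdot\nabla\Phi(x)\geqslant c$, where $c=\min_jo\cdot y_j>0$. It follows that

$$\Phi(z)-\Phi(x)\geqslant c(1-z\cdot x)\geqslant\tfrac c2|z-x|^2.$$

Since the data are rational, $\log(1/c)$ is polynomially bounded in $\ell$. It suffices to minimise $\Phi$ to within $c\delta^2/100$ and normalise the result.

(ii) Let $k$ be as in Lemma 4, and put $\eta=10^{-3}\delta^2\cos^2r$. For every non-zero subspace $V$ spanned by at most $k$ atoms, and every $u'$ in an $\eta$-net of its unit sphere, minimise $\Phi_{V,u'}$ over $\mathcal D$ to within $\eta$. Add a leading unit eigenvector of the resulting matrix to the list. There are at most $C_rN^k\eta^{-2k}$ such minimisations, which gives the stated running time.

Let $x$ be a barycentre. Take $V$ and $u$ from Lemma 4, and a net point $u'$ with $|u-u'|\leqslant\eta$. Then $|\Phi_{V,u}-\Phi_{V,u'}|\leqslant12\eta$ on $\mathcal D$. By (4), the matrix $X$ computed for $(V,u')$ satisfies

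$$1-x^*Xx\leqslant150\,\eta\sec^2r=0.15\,\delta^2.$$

Its eigenvalues other than the largest therefore have sum at most $0.15\,\delta^2$. If $x'$ is its leading eigenvector, then $x^*Xx\leqslant|x^*x'|^2+0.15\,\delta^2$. Thus $\sin^2d(x,x')\leqslant0.3\,\delta^2$, and so $d(x,x')<0.9\,\delta$, which leaves room for rounding.

For the last assertion, note that $F_\mu$ is $\pi/2$-Lipschitz. Evaluate it on the list to within $\delta/10$, and select the entry with the smallest value. $\square$

We next show that the order of the exponent cannot be improved.

**THEOREM 2.** *Let $\pi/4<r<\pi/2$. For every $n$ and every finitely supported measure in a ball of radius $r$ in $\mathbb{CP}^n$, the set of barycentres has Hausdorff dimension at most $3\sec^2r-1$. For some $n$ and some such measure with rational data, it contains a torus of dimension at least $2\sec^2r-4$. For that measure, any list as in Theorem 1(ii) has at least $c_r\,\delta^{\,4-2\sec^2r}$ entries, where $c_r>0$.*

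*Proof.* Let $v_1,\dots,v_p$ be a real orthonormal basis of the kernel of the Hessian at a barycentre. By (2) and Bessel's inequality,

$$p\lambda\leqslant\sum_jm_j\alpha_j\sum_l\left(\operatorname{Im}y_j^*v_l\right)^2\leqslant\sum_jm_j\alpha_j(1-t_j)=\operatorname{tr}A-\lambda.$$

So $p\leqslant3\sec^2r-1$ by (3). By the implicit function theorem, the nearby critical points lie on a submanifold of dimension $p$. This proves the upper bound.

For the example, let $n\geqslant2$ be the largest integer less than $2\tan^2r$. Choose $\rho\in(0,r)$ such that $\tan\rho$ is rational and $n\leqslant2\tan^2\rho$. Let $\mu$ be uniform on the $4n$ points

$$e_0\cos\rho+\omega e_j\sin\rho,\qquad 1\leqslant j\leqslant n,\quad\omega^4=1,$$

all of which lie in $\mathcal B(e_0,r)$. On the hyperplane $x_0=0$ we have

$$F_\mu(x)=\frac1{2n}\sum_{j=1}^n\psi\left(|x_j|^2\sin^2\rho\right).$$

Since $\psi''>0$, this restriction is minimal on the $(n-1)$-dimensional torus $|x_1|^2=\dots=|x_n|^2=1/n$, and its Hessian is positive definite transversally to that torus.

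The isometry $x_0\mapsto\mathrm ix_0$ preserves $\mu$ and fixes the hyperplane pointwise. At each point of the torus, therefore, the full gradient vanishes, and the Hessian is the direct sum of its restriction to the hyperplane and a scalar on $\mathbb Ce_0$. Averaging (2) over $e_0$ and $\mathrm ie_0$ shows that this scalar is

$$\alpha\left(\frac{\sin^2\rho}{n}-\frac{\cos^2\rho}{2}\right)+\frac{\beta\cos^2\rho}{2}>0,$$

where $\alpha$ and $\beta$ are evaluated at $n^{-1}\sin^2\rho$. The torus is thus a critical manifold with positive definite normal Hessian, and so it consists of barycentres. Its dimension is $n-1\geqslant2\sec^2r-4$. The bound on lists follows by comparing volumes on the torus. $\square$

## 4. *The lower bound*

Consider a graph on the vertices $1,\dots,n$, without loops, with non-negative integer edge weights $w_{jl}$ given in binary. Call $s\in\{\pm1\}^n$ *stable* if

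$$s_j\sum_lw_{jl}s_l\leqslant0\qquad\text{for all }j.$$

Equivalently, the cut defined by $s$ cannot be increased by moving one vertex. Schäffer and Yannakakis [18] proved that finding a stable vector is PLS-complete. We shall construct measures all of whose barycentres are close to stable vectors.

Write $D_j=\sum_lw_{jl}$ and $W=1+\sum_{j<l}w_{jl}$, and define

$$E(\theta)=\sum_{j<l}w_{jl}\cos\theta_j\cos\theta_l+\frac14\sum_j\sin^2\theta_j.$$

**LEMMA 5.** *Let $\eta=(10nW)^{-3}$. If $|\partial_jE(\theta)|\leqslant\eta$ and $\partial_j^2E(\theta)\geqslant-\eta$ for all $j$, then there is a stable vector $s$ such that $|e^{\mathrm i\theta_j}-s_j|\leqslant1/(4n)$ for all $j$.*

*Proof.* Put $g_j=\sum_lw_{jl}\cos\theta_l-\frac12\cos\theta_j$. The hypotheses read

$$|g_j\sin\theta_j|\leqslant\eta,\qquad g_j\cos\theta_j+\tfrac12\sin^2\theta_j\leqslant\eta.$$

Multiplying the second inequality by $|\sin\theta_j|$ and using the first gives $|\sin\theta_j|^3\leqslant4\eta$. Let $s_j$ be the sign of $\cos\theta_j$. Then $|e^{\mathrm i\theta_j}-s_j|\leqslant\sqrt2\,|\sin\theta_j|\leqslant1/(4n)$.

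Moreover, $|s_js_l-\cos\theta_j\cos\theta_l|\leqslant(4\eta)^{2/3}$. Since $g_j\cos\theta_j\leqslant\eta$, it follows that

$$s_j\sum_lw_{jl}s_l\leqslant\tfrac12+\eta+W(4\eta)^{2/3}<1.$$

The left-hand side is an integer, so $s$ is stable. $\square$

In the next two proofs, $O(\varepsilon^p)$ denotes a quantity bounded by $\varepsilon^p$ times a fixed polynomial in $n$ and $W$. For a function, the bound also applies to its first and second derivatives in the variables being varied. We take $\varepsilon=C^{-1}(nW)^{-C}$ for a sufficiently large integer $C$. Then $\varepsilon$ has polynomially many digits, and Lemma 5 applies to every local minimum of $E+O(\varepsilon)$. An *empirical measure* gives equal mass to each point of a finite sample, repetitions being allowed.

**LEMMA 6.** *Fix $r>\pi/2$. Given a weighted graph with $n\geqslant4$, one can construct in polynomial time an empirical measure on $S^{2n}\subset\mathbb R\oplus\mathbb C^n$, supported in a ball of radius $r$, such that every barycentre is within $1/n$ of $(0,s)/\sqrt n$ for some stable $s$.*

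*Proof.* Let $\mathcal A$ be the following family of vectors in $\mathbb C^n$:

$$\zeta e_j\ \ (\zeta^3=1),\qquad \sqrt{\varepsilon^3w_{jl}}\,(e_j+e_l)\ \ (j<l),\qquad \mathrm i\sqrt{\varepsilon^3(D_j+\tfrac12)}\;e_j.$$

Round each to a rational vector, with error at most $\varepsilon^4$. The sample consists of the four points represented by $(\pm1,\pm\varepsilon a)$, for each $a\in\mathcal A$. They all lie within $\pi/2+2\varepsilon$ of $(0,e_1)$, and this is less than $r$ if $C$ is large. Since $\mu$ is invariant under $y\mapsto-y$,

$$F_\mu(x)=\frac{\pi^2}{8}+\frac12\int\arcsin^2(x\cdot y)\,d\mu(y).$$

Let $x=(x_0,z)$ be a barycentre. We first show that $x_0=0$. By Lemma 1 and symmetry, $|x\cdot y|<1$ for each atom $y$. With $\phi=\arcsin(x\cdot y)$, the Laplacian of $\frac12\phi^2$ is

$$1-(2n-1)\phi\tan\phi\leqslant1-7(x\cdot y)^2.$$

If $|x_0|\geqslant\frac12$, then $|x\cdot y|\geqslant\frac25$ for every atom, so $\Delta F_\mu(x)<0$, which is impossible. Thus $x$ lies on an arc $(\sin\tau,v\cos\tau)$, $|\tau|<\pi/6$, where $|v|=1$. On this arc, $F_\mu$ is an even function of $\tau$ and equals $\pi^2/8+\tau^2/2+O(\varepsilon)$. Its second derivative is positive, so its only critical point is $\tau=0$. Hence $x_0=0$.

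We now expand $F_\mu$ on the equator. We have $\arcsin^2t=t^2+t^4/3+\cdots$, and

$$\sum_{\zeta^3=1}(\operatorname{Re}\bar\zeta z_j)^2=\tfrac32|z_j|^2,\qquad\sum_{\zeta^3=1}(\operatorname{Re}\bar\zeta z_j)^4=\tfrac98|z_j|^4.$$

Since $\sum|z_j|^2=1$, the function $F_\mu(0,z)$ is, up to a positive factor and an additive constant,

$$\tfrac38\varepsilon^4\sum_j|z_j|^4+\varepsilon^5q(z)+O(\varepsilon^6),\tag{5}$$

where

$$q(z)=\sum_{j<l}w_{jl}(\operatorname{Re}z_j+\operatorname{Re}z_l)^2+\sum_j(D_j+\tfrac12)(\operatorname{Im}z_j)^2.$$

Write $z_j=|z_j|e^{\mathrm i\theta_j}$, with $\theta_j$ arbitrary if $z_j=0$. Choose distinct $j$ and $l$ with $|z_j|$ least and $|z_l|$ greatest, and put $(|z_j|,|z_l|)=\rho(\sin\phi,\cos\phi)$. Then $\rho^2\geqslant1/n$ and $0\leqslant\phi\leqslant\pi/4$. Varying $\phi$ alone in (5) shows that it is a local minimum of $\cos4\phi+O(\varepsilon)$. Thus $\sin4\phi=O(\varepsilon)$ and $\cos4\phi\leqslant O(\varepsilon)$, which forces $\phi=\pi/4+O(\varepsilon)$. All the moduli are therefore $n^{-1/2}+O(\varepsilon)$.

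Finally, fix the moduli and vary $\theta$. The first term of (5) is constant, and

$$nq(z)=2E(\theta)+\sum_jD_j+O(\varepsilon).$$

So $\theta$ is a local minimum of $E+O(\varepsilon)$, and Lemma 5 completes the proof. $\square$

**LEMMA 7.** *Given a weighted graph with $n\geqslant4$, one can construct in polynomial time an empirical measure on $\mathbb{CP}^n$, supported in a ball of radius $\pi/2$, such that every barycentre is within $1/n$ of $(1,s)/\sqrt{n+1}$ for some stable $s$.*

*Proof.* Let $\alpha_0$ and $\beta_0$ be the values of $\alpha$ and $\beta$ at $1/(n+1)$, and put $\vartheta=\sqrt{\beta_0/\alpha_0}$. Let $\mathcal A$ be the family of vectors

$$\mathrm i\sqrt{w_{jl}}\,(e_j-e_l)\ \ (j<l),\qquad\sqrt{D_j}\,e_j,\qquad\mathrm ie_j/\sqrt2$$

in $\mathbb C^n$. For each $a\in\mathcal A$, include in the sample the four points represented by $(1,\pm\varepsilon a)$ and $(1,\pm\mathrm i\varepsilon\vartheta a)$, rounded with error at most $\varepsilon^3$. Include also $4|\mathcal A|$ copies of each point $(0,e_j)$. No atom is orthogonal to $(1,\dots,1)$, so the support lies in the open ball of radius $\pi/2$ about that point. The sample size $N$ is polynomial in $n$.

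Let $x=(x_0,\dots,x_n)$ be a barycentre. By Lemma 2, $|y^*x|\geqslant1/(3N)$ for each atom $y$. The derivatives of $\psi$ that occur below are consequently bounded by polynomials in $n$, and near $x$ we have

$$2(n+1)F_\mu=\sum_{j=0}^n\psi(|x_j|^2)+O(\varepsilon).$$

Choose distinct $j$ and $l$ with $|x_j|$ least and $|x_l|$ greatest, and rotate these two moduli as in the preceding proof. The vanishing of the first derivative gives

$$|x_j||x_l|\left\{\alpha(|x_j|^2)-\alpha(|x_l|^2)\right\}=O(\varepsilon).$$

Since $\sqrt t\,\alpha(t)$ is decreasing and at least one, the left-hand side is at least $|x_l|-|x_j|$. All the moduli are therefore $(n+1)^{-1/2}+O(\varepsilon)$.

Take $x_0>0$, and write $z=(x_1,\dots,x_n)$ with $x_j=|x_j|e^{\mathrm i\theta_j}$. Fix the moduli and vary $\theta$. The atoms $(0,e_j)$ then contribute a constant. With $b=a^*z$, Taylor's formula gives

$$\frac12\sum_\pm\psi\left(\frac{|x_0\pm\varepsilon b|^2}{1+\varepsilon^2|a|^2}\right)=\text{const}+\varepsilon^2\left\{\beta_0(\operatorname{Re}b)^2-\alpha_0(\operatorname{Im}b)^2\right\}+O(\varepsilon^3).$$

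When we add the corresponding expression for $\mathrm i\vartheta a$, the terms in $(\operatorname{Re}b)^2$ cancel. The sum is

$$\text{const}-\varepsilon^2\left(\alpha_0-\beta_0^2/\alpha_0\right)(\operatorname{Im}b)^2+O(\varepsilon^3),$$

and $\alpha_0-\beta_0^2/\alpha_0\geqslant8/9$ by (1). Furthermore, up to $O(\varepsilon)$, the quantity $-(n+1)\sum_{a\in\mathcal A}(\operatorname{Im}a^*z)^2$ equals

$$-\sum_{j<l}w_{jl}(\cos\theta_j-\cos\theta_l)^2-\sum_jD_j\sin^2\theta_j-\frac12\sum_j\cos^2\theta_j=2E(\theta)+\text{const}.$$

Thus $\theta$ is again a local minimum of $E+O(\varepsilon)$, and Lemma 5 applies. $\square$

An estimate with error close to $\pi/2$ is only weakly correlated with a stable vector. To recover a solution from it, we make the graph compute an error-correcting encoding of its own solution. Rubinstein [17] used codes for a similar purpose in the study of approximate fixed points, and the simulation of gates by geometrically decreasing weights is standard in local search; compare [18].

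We need the following result on list decoding [9, 19]. For each fixed $\gamma'>0$, there are polynomial-time encodings $\mathcal C:\{\pm1\}^p\to\{\pm1\}^{p'}$, one for each $p$, and a polynomial-time algorithm that, given $\sigma\in\{\pm1\}^{p'}$, lists all $b$ such that $\sigma\cdot\mathcal C(b)\geqslant\gamma'p'$.

**LEMMA 8.** *Fix a rational $\gamma\in(0,1)$. From a weighted graph $\Gamma$, one can construct in polynomial time a weighted graph $\Gamma'$, on $n\geqslant8/\gamma^2$ vertices, with the following property. Suppose that $u\in\mathbb R^n$ satisfies $|u|\leqslant1$ and $|u\cdot s|\geqslant\gamma\sqrt n$ for some stable vector $s$ of $\Gamma'$. Then a stable vector of $\Gamma$ can be found in polynomial time from the ordering of the coordinates of $u$.*

*Proof.* Let $\Gamma$ have $p$ vertices, and take the encoding $\mathcal C$ for $\gamma'=\gamma^2/8$. Construct a circuit of two-input NOR gates that computes the negated bits of $\mathcal C(b)$ from $b$, and let $n_0$ be its total number of inputs and gates. Append $R=\lceil8n_0/\gamma^2\rceil$ blocks of $p'$ gates, each block negating these bits and so computing $\mathcal C(b)$. The vertices of $\Gamma'$ are the inputs, identified with the vertices of $\Gamma$, and all the gates. Note that $n_0\leqslant\gamma^2n/8$.

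Number the gates $1,\dots,G$ in order of evaluation. Multiply the original edge weights by $4^G$. Join gate $g$ to each of its two inputs, and to vertex $1$ of $\Gamma$, by an edge of weight $4^{G-g}$, merging parallel edges.

Let $s$ be stable for $\Gamma'$, and call a vertex true if its sign is $s_1$. The new edges have total weight $4^G-1$, so $b=s_1(s_1,\dots,s_p)$ is stable for $\Gamma$, by integrality. The edges added for gates after $g$ have total weight $4^{G-g}-1$. Stability therefore forces the sign of gate $g$ to oppose the majority among its two inputs and vertex $1$. This is the NOR rule, so each block carries the signs $s_1\mathcal C(b)$.

Since $-s$ is also stable, we may suppose that $u\cdot s\geqslant\gamma\sqrt n$. Put $v=\sqrt n\,u$ and $K=2/\gamma$. Let $\tilde v_j$ be the point of $[-K,K]$ nearest to $v_j$. Then $|v_j-\tilde v_j|\leqslant v_j^2/K$, so $\tilde v\cdot s\geqslant\gamma n/2$. Also,

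$$\tilde v_j=\frac12\int_{-K}^K\operatorname{sign}(v_j-t)\,dt.$$

Hence, for some $t$ different from every $v_j$, the vector $\sigma=(\operatorname{sign}(v_j-t))_j$ satisfies $\sigma\cdot s\geqslant\gamma^2n/4$. The blocks contribute at least $\gamma^2n/8$ to this sum, and so one of them contributes at least $\gamma'p'$.

There are at most $n+1$ possibilities for $\sigma$, and they are determined by the ordering of the $u_j$. Apply the decoding algorithm to every block of each possibility, and to its negative. One of the resulting lists contains $b$, and stability can be tested in polynomial time. $\square$

Combining these constructions gives the main result.

**THEOREM 3.** *Fix $\delta\in(0,\pi/2)$. Consider either spheres, with a fixed $r>r_*$, or complex projective spaces, with a fixed $r\geqslant2r_*$. Suppose that a polynomial-time procedure, given any empirical measure supported in a ball of radius $r$ in any dimension, returns a list of points of which at least one is within $\delta$ of a barycentre. Then every problem in PLS can be solved in polynomial time.*

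*Proof.* Choose a positive rational $\gamma\leqslant\frac14\cos\delta$. Given a weighted graph $\Gamma$, form $\Gamma'$ by Lemma 8. Construct from $\Gamma'$ the measure of Lemma 6 or of Lemma 7, and run the procedure. Some entry $(x_0,z)$ of its list is within $\delta+1/n$ of the point associated with a stable vector $s$ of $\Gamma'$.

On the sphere, this gives

$$\frac{(\operatorname{Re}z)\cdot s}{\sqrt n}\geqslant\cos\delta-\frac1n\geqslant\gamma.$$

On the projective space, it gives

$$\frac{\left|\sum_jz_js_j\right|}{\sqrt n}\geqslant\cos\delta-\frac1n-\frac1{\sqrt n}\geqslant2\gamma.$$

In either case, one of $\operatorname{Re}z$ and $\operatorname{Im}z$ satisfies the hypothesis of Lemma 8. Trying both for every entry, we find a stable vector of $\Gamma$ in polynomial time. The conclusion follows from [18]. $\square$

The range of $\delta$ is the largest possible: the error $\pi/2$ is achieved by any single point of $\mathbb{CP}^n$, and by any antipodal pair in $S^n$. Note that the theorem concerns the position of a barycentre. The energy differences in the constructions can be exponentially small in $\ell$, so we make no claim about the hardness of approximating the least energy. Theorem 1 applies however small such differences are, and so the two results together give the exact radii.

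**COROLLARY.** *Assume that some problem in PLS cannot be solved in polynomial time, and fix $\delta\in(0,\pi/2)$. A procedure as in Theorem 3 exists on spheres if and only if $r\leqslant r_*$, and on complex projective spaces if and only if $r<2r_*$.*
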